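# HONEST CONFIDENCE REGIONS UNDER OPTIONAL STOPPING

Claude

*Autonomous unpublished manuscript*

Confidence balls for a regression function at the design sites are required to cover at all sample sizes simultaneously, with normal errors of known variance and no bound on smoothness. For fixed, distinct sites, the smallest squared radius is $\sigma^2(n^{-1}\log\log n)^{1/2}$ plus one half of the unbiased risk estimate, up to $o_p(n^{-1/2})$. This is half of what the law of the iterated logarithm suggests. If the $i$th site may depend on the first $\gamma i$ responses, the leading term for the least favorable design is multiplied by $\sqrt{1-\gamma}/(1-\sqrt{\gamma/2})$ when $\gamma\le 1/2$, and by $\sqrt2$ when $\gamma\ge1/2$. The lower bounds hold at every regression function, apart from the nominal error probability and a set of sample sizes of logarithmic density zero. They are attained wherever a given linear smoother of bounded norm (a one-step forecast if $\gamma>0$) converges polynomially faster than $n^{-1/4}$.

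*Key words and phrases.* Confidence sequence, honest confidence region, law of the iterated logarithm, sequential design, unbiased risk estimate.

**1. Introduction.** The radius of an honest confidence region has to be read off the data. An experimenter who finds it too large will want to take more observations and stop when it has become acceptable. A guarantee for each fixed sample size says nothing about the region reported then. We ask how much larger a region must be to stay honest under every stopping rule, and how the answer depends on the way the sites are chosen.

Let
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,2,\dots,$$
where $x_i\in[0,1]^p$, $f$ is a Borel function, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma$ known. Write $\mathbf y_n=(y_1,\dots,y_n)'$, $f_n=(f(x_1),\dots,f(x_n))'$ and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. After $n$ observations we report a $\|\cdot\|_n$-ball for $f_n$, with center $\hat f_n$ and radius $s_n$ computed from $\mathbf y_n$.

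For distinct sites, Li (1989) proved that a ball which is honest over all smooth functions cannot have $s_n=o_p(n^{-1/4})$ at any $f$. He attained the rate $n^{-1/4}$ by taking $s_n^2$ to be an unbiased risk estimate, $\mathrm{SURE}_n$, plus a multiple of $n^{-1/2}$. To allow optional stopping we require, for a given $0<\alpha<1$,
$$\inf_f P_f\{\|\hat f_n-f_n\|_n\le s_n\text{ for all }n\}\ge1-\alpha. \tag{1.1}$$

There is a natural candidate. For a good smoother, the difference between $\mathrm{SURE}_n$ and the loss is essentially $n^{-1}\sum(\varepsilon_i^2-\sigma^2)$. With $\ell_n=\log\log n$, the law of the iterated logarithm leads to
$$s_n^2\approx \mathrm{SURE}_n+2\sigma^2(\ell_n/n)^{1/2}, \tag{1.2}$$
and shows that the constant 2 cannot be lowered in a formula of this form. Nevertheless, (1.2) is twice too large. For fixed, distinct sites the optimum is
$$s_n^2=\tfrac12\,\mathrm{SURE}_n+\sigma^2(\ell_n/n)^{1/2}+o_p(n^{-1/2}). \tag{1.3}$$
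Both terms are sharp, and neither involves $\alpha$.

The experimenter may also use the responses to choose new sites. For $0\le\gamma\le1$, call the design a *$\gamma$-design* if $x_i$ is a Borel function of $y_1,\dots,y_{g(i)}$, where $g(i)=\min(\lfloor\gamma i\rfloor,i-1)$. Thus $\gamma=0$ means fixed sites, and $\gamma=1$ means fully sequential choice. For the least favorable $\gamma$-design the optimal $s_n^2$ is asymptotic to $c(\gamma)\sigma^2(\ell_n/n)^{1/2}$, where
$$c(\gamma)=\frac{\sqrt{1-\gamma}}{1-\sqrt{\gamma/2}}\quad(0\le\gamma\le\tfrac12),\qquad c(\gamma)=\sqrt2\quad(\tfrac12\le\gamma\le1). \tag{1.4}$$
So consulting the older half of the data already costs as much as consulting all of it, and no design requires the constant 2.

Section 2 gives the lower bounds. They hold for all centers and at every $f$, apart from probability $\alpha$ and a set of sample sizes of logarithmic density zero. Section 3 gives regions that satisfy (1.1) over all Borel functions. They attain the bounds when the linear smoother used as center converges polynomially faster than $n^{-1/4}$. For $p=1$, one simple smoother does this for every Lipschitz function and every design. The statements about size are asymptotic, and we make no claim of a numerical gain at moderate $n$.

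We end the introduction with earlier work. Li's theory for a fixed sample size was developed by Beran and Dümbgen (1998), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006). Confidence sequences go back to Darling and Robbins (1967). The closest upper bounds are those of Howard, Ramdas, McAuliffe and Sekhon (2021) for sums of conditional means. Their method leads here to (1.2), and we use their combination of exponential supermartingales with a geometric grid. The iterated logarithm lower bounds of Farrell (1964) and Duchi and Haque (2024) concern a real parameter and identically distributed observations. Confidence sequences for kernel regression, such as those of Chowdhury and Gopalan (2017), presuppose a bound on a norm of $f$; see Hu and Simchi-Levi (2026) for sharp widths in kernel regression. Our lower bounds combine Li's normal prior with the sparse mixtures of Ingster (1997). The exceedance counts in the Appendix are borrowed from higher criticism [Donoho and Jin (2004)].

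**2. Lower bounds for the radius.** From now on $\sigma=1$. This section needs only a weak form of (1.1), namely
$$\lim_{m\to\infty}\ \inf_{f\in C^\infty}P_f\{\|\hat f_n-f_n\|_n\le s_n\text{ for all }n\ge m\}\ge1-\alpha. \tag{2.1}$$
A set $D$ of integers has *logarithmic density zero* if $\sum_{n\in D,\,n\le N}n^{-1}=o(\log N)$.

THEOREM 2.1. *Let the sites be fixed and distinct, and let* (2.1) *hold. For every $f^*$ and all $\delta,\eta>0$,*
$$P_{f^*}\Big\{s_n^2\le\tfrac12\big(\|\mathbf y_n-f_n^*\|_n^2-1\big)+(\ell_n/n)^{1/2}-\delta n^{-1/2}\Big\}\le\alpha+\eta \tag{2.2}$$
*for all $n$ outside a set of logarithmic density zero. Moreover, for every constant $C$,*
$$\limsup_{n\to\infty}P_{f^*}\{s_n\le Cn^{-1/4}\}\le\alpha. \tag{2.3}$$

By (2.3), the rate $n^{-1/4}$ is lost at every function and along every subsequence of sample sizes.

Call a $\gamma$-design *revealing* if a Borel map recovers $(i,y_1,\dots,y_{g(i)})$ from $x_i$. Such designs exist for each $\gamma$: take disjoint small cubes, and let $x_i$ be a Borel injection of $R^{g(i)}$ into the $i$th cube. For $\gamma=0$ the condition says that the sites are distinct.

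THEOREM 2.2. *Let $0<\gamma\le1$, and let* (2.1) *hold under a revealing $\gamma$-design. For every $f^*$ and all $\delta,\eta>0$,*
$$P_{f^*}\big\{s_n^2\le(c(\gamma)-\delta)(\ell_n/n)^{1/2}\big\}\le\alpha+\eta \tag{2.4}$$
*for all $n$ outside a set of logarithmic density zero.*

REMARK 2.1. The exceptional sets cannot be removed. One may always distribute half of $\alpha$ over a very sparse sequence of sample sizes and use fixed sample regions there.

We prove the two theorems together. Write $P_*=P_{f^*}$ and
$$\rho_n=(n/2)^{1/2}s_n^2,\qquad e_i=y_i-f^*(x_i),\qquad Z_n=(2n)^{-1/2}\sum_{i\le n}(e_i^2-1).$$
The vectors $(e_1,\dots,e_n)$ and $\mathbf y_n$ determine each other, and under $P_*$ the $e_i$ are independent standard normal. The argument has four steps.

1. If a conclusion fails, there are $\delta,\eta>0$ with the following property. For arbitrarily large $J$, and with $L=\log J$, some sample sizes $n_1,\dots,n_J$ satisfy
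$$n_1\ge J,\qquad n_j\ge Ln_{j-1},\qquad P_*(A_j)\ge\alpha+4\eta. \tag{2.5}$$
Here $n_0=0$. For Theorem 2.1, $A_j=\{\rho_{n_j}\le\sqrt{L/2}+Z_{n_j}/2-\delta\}$. For Theorem 2.2, $A_j=\{\rho_{n_j}\le(c(\gamma)-\delta)\sqrt{L/2}\}$.
2. Perturb $f^*$ on a random selection of the blocks $B_j=(n_{j-1},n_j]$. Two conditions on the perturbations make (2.5) incompatible with (2.1).
3. Meet these conditions for fixed sites.
4. Meet them for $\gamma>0$, by abandoning a perturbation when it begins to show in the data.

In Steps 2 to 4, limits are taken as $J\to\infty$ and are uniform in $j$.

2.1. *Step* 1. Suppose that the set $D$ on which (2.2) or (2.4) fails does not have logarithmic density zero. Then for some $d>0$ and infinitely many $N$, the sum of $1/n$ over $D\cap[\log N,N]$ exceeds $d\log N$. Repeatedly select the smallest remaining element $n$ and discard $[n,\ell_Nn)$. Each selection reduces the sum by at most $1+\log\ell_N$, so we can select $J=\lfloor(\log N)/\ell_N\rfloor$ elements. Since $L\le\ell_N$ and $\sqrt L=\sqrt{\ell_N}-o(1)$, we obtain (2.5) after decreasing $\delta$ and $\eta$.

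If (2.3) fails, its probability is at least $\alpha+5\eta$ for some $\eta>0$ and infinitely many $n$. Choose suitably separated $n_j$ among these. Since $Z_n$ has mean 0 and variance 1, (2.5) follows for large $J$.

2.2. *Step* 2. A *perturbation* of $B_j$ is specified by variances $t_i\ge0$ and switches $a_i\in\{0,1\}$, $i\in B_j$. The $t_i$ are constants, and $a_i$ is a function of $\{e_l:l\in B_j,\ l\le g(i)\}$. The perturbation sets
$$f(x_i)=f^*(x_i)+a_i\xi_i,$$
where the $\xi_i\sim N(0,t_i)$ are independent. After integration over $\xi$, its likelihood ratio with respect to $P_*$ is
$$\Lambda=\prod_{i\in B_j}\lambda_i^{a_i},\qquad \lambda_i=(1+t_i)^{-1/2}\exp\Big\{\frac{t_ie_i^2}{2(1+t_i)}\Big\}.$$
We have $E_*\lambda_i=1$ and, for $t_i<1$, $E_*\lambda_i^2=(1-t_i^2)^{-1/2}$.

Our prior treats the blocks independently. In each block it applies a perturbation of type $z$, from a fixed finite list, with probability $\pi_z$. Otherwise it leaves $f^*$ unchanged. Let $\Lambda_{jz}$ be the likelihood ratio of type $z$ in $B_j$. The two conditions are these.

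(I) $\sum_z\pi_z(E_*\Lambda_{jz}^2)^{1/2}=o(J^{-1/2})$.

(II) There are numbers $\omega_J\to\infty$ and events $G_j$, determined by the data, with $P_*(G_j)\ge1-\eta$. On $A_j\cap G_j$, some type $z$ has all switches equal to 1 and satisfies
$$J\pi_z\Lambda_{jz}\ge\omega_J,\qquad \sum_{i\in B_j}t_i\ge n_js_{n_j}^2+n_j^{1/4},\qquad\sum_{i\in B_j}t_i^2\le3L.$$

First we check that (2.1) applies to this prior. Because the design is revealing, each value of the types and of $\xi$ defines a Borel function $f$. Let $\nu$ be the sum of the laws of $x_1,\dots,x_{n_J}$ when the responses are independent standard normal. Choose smooth functions converging to $f$ almost everywhere with respect to $\nu$. The corresponding targets and joint densities then converge at Lebesgue almost every $\mathbf y_{n_J}$. Noncoverage is a strict inequality, so Fatou's lemma and (2.1) bound the probability under $f$ of noncoverage at some $n_j$ by $\alpha+o(1)$, uniformly in $f$. The same bound therefore holds under the prior.

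The marginal density of the data with respect to $P_*$ is $\prod_jD_j$, where $D_j=1+\sum_z\pi_z(\Lambda_{jz}-1)$. Under $P_*$ these factors are independent with mean 1, and by (I) their variances are $o(1/J)$. Hence $E_*(\prod_jD_j-1)^2\to0$ and $P_*\{\max_jD_j>2\}\to0$.

By (2.5), at least $\eta J$ of the events $A_j\cap G_j$ occur with $P_*$-probability at least $\alpha+2\eta$. Let $G$ be the event that this happens and that $\max_jD_j\le2$. Under the prior, $G$ has probability at least $\alpha+2\eta-o(1)$.

Fix data in $G$ and a block for which $A_j\cap G_j$ occurs. The type in (II) has posterior probability $\pi_z\Lambda_{jz}/D_j\ge\omega_J/(2J)$. Given this type, the $\xi_i$ are independent normal with variances $t_i/(1+t_i)$. Coverage at $n_j$ forces $(\xi_i)_{i\in B_j}$ into a known Euclidean ball of squared radius $n_js_{n_j}^2$. By Anderson's (1955) inequality, this has probability at most
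$$P\Big\{\sum_{i\in B_j}\frac{t_i}{1+t_i}N_i^2\le\sum_{i\in B_j}t_i-n_j^{1/4}\Big\}\le\frac{6L}{(n_j^{1/4}-3L)^2}\le\frac12,$$
where the $N_i$ are independent standard normal.

The joint density of the types, $\xi$ and $e$ factors over blocks, so the blocks remain independent given the data. On $G$, the posterior probability of coverage at every $n_j$ is therefore at most $(1-\omega_J/(4J))^{\eta J}\to0$. Noncoverage thus has probability at least $\alpha+2\eta-o(1)$ under the prior, which is the desired contradiction.

2.3. *Step* 3. Put $m=|B_j|$ and $Z'=(2m)^{-1/2}\sum_{i\in B_j}(e_i^2-1)$. Since $m/n_j\ge1-1/L$, there is a constant $z_0$ for which
$$G_j=\{|Z'|\le z_0,\ |Z'-Z_{n_j}|\le\delta/2\}$$
eventually has probability at least $1-\eta$. The types are the points $z=-z_0,-z_0+\delta/2,\dots$ of $[-z_0,z_0]$. For type $z$, take all switches equal to 1 and
$$v=\sqrt{L/2}+z/2-\delta/4,\qquad t_i=v\sqrt{2/m},\qquad\pi_z=L^{-1}J^{-1/2}e^{-v^2/2}.$$
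Since $mt_i^3\to0$, we have $E_*\Lambda_{jz}^2=e^{v^2+o(1)}$, which gives (I).

On $G_j$, choose the type with $z\le Z'<z+\delta/2$. Then $\log\Lambda_{jz}=vZ'-v^2/2+o(1)$, and
$$\log(J\pi_z\Lambda_{jz})\ge\frac L2-v(v-z)-\log L-o(1)\ge\frac\delta2\sqrt{L/2}-\log L-O(1)\to\infty.$$
On $A_j\cap G_j$ we also have $n_js_{n_j}^2\le(v-\delta/4)\sqrt{2n_j}$, whereas $\sum t_i=(v-o(1))\sqrt{2n_j}$ and $\sum t_i^2=2v^2\le3L$. This gives (II) and proves Theorem 2.1.

2.4. *Step* 4. We may assume $\gamma\le1/2$, since switches that are permitted for $\gamma=1/2$ are permitted for larger values. Write $n=n_j$. Fix a small $\beta>0$ and a large integer $r$. There is only one type. It has
$$t_i^2=\frac{(1-\beta)L}{(1-\gamma)(2\gamma)^sn}\qquad\text{for }\gamma^{s+1}n<i\le\gamma^sn,\quad s=0,\dots,r-1,$$
and $t_i=0$ elsewhere. For large $J$ these intervals lie in $B_j$. Also $\sum t_i^2\le3L$, and $\beta$ and $r$ can be chosen so that
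$$\sum t_i=(1+o(1))\sqrt{(1-\beta)(1-\gamma)Ln}\,\sum_{s<r}(\gamma/2)^{s/2}\ge(c(\gamma)-\delta/2)\sqrt{Ln}.$$
On $A_j$ this exceeds $ns_n^2+n^{1/4}$.

Let $\mathcal E_l=\frac12\sum_{i\le l}t_i^2$ and $h=(1-\beta)2^{-r}L$. Let $H$ be the function on $(0,n]$ that interpolates linearly between the values $H(\gamma^sn)=(1-\beta)2^{-s}L$, $s\ge0$. Then $H(u)=2H(\gamma u)$ and $\mathcal E_l=(H(l)-h)^++o(1)$. Consequently
$$\mathcal E_i-2\mathcal E_{\lfloor\gamma i\rfloor}\le h+o(1),\qquad\mathcal E_n+h=(1-\beta)L+o(1). \tag{2.6}$$

Put $\Lambda_l^0=\prod_{i\le l}\lambda_i$. Set $a_i=1$ if and only if
$$\log\Lambda_l^0\le-\mathcal E_l/2+\beta L/8\qquad\text{for all }l\le\gamma i.$$
The switches are nonincreasing in $i$, so $\Lambda-1=\sum_ia_i\Lambda_{i-1}^0(\lambda_i-1)$. This is a sum of martingale differences. Conditioning on the data up to $\lfloor\gamma i\rfloor$ gives
$$E_*\{a_i(\Lambda_{i-1}^0)^2\}\le\exp\{\mathcal E_i-2\mathcal E_{\lfloor\gamma i\rfloor}+\beta L/4+o(1)\}.$$
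Since $\sum\operatorname{Var}_*\lambda_i=O(L)$, (2.6) yields $E_*\Lambda^2=O(Le^{h+\beta L/4})$. Thus (I) holds with $\pi=L^{-1}J^{-1/2}e^{-h/2-\beta L/8}$.

Under $P_*$, $\log\Lambda_l^0$ has independent increments, mean $-\mathcal E_l/2+o(1)$ and variance $O(L)$. By Kolmogorov's inequality,
$$G_j=\Big\{\max_l|\log\Lambda_l^0+\mathcal E_l/2|\le\beta L/8\Big\}$$
has probability tending to 1. On $G_j$ all switches equal 1, and (2.6) gives
$$\log(J\pi\Lambda)\ge\beta L/4-\log L-o(1)\to\infty.$$
This gives (II) and proves Theorem 2.2. □

**3. Unbiased risk estimates.** We now attain the bounds. Let $\hat f_n=M_n\mathbf y_n$, where the matrices $M_n$ depend only on the sites and have operator norms at most a constant $K$. Write
$$V_n=\|\hat f_n-f_n\|^2,\qquad T_n=\|\mathbf y_n-\hat f_n\|^2+2\operatorname{tr}M_n-n,\qquad\hat Z_n=T_n/\sqrt{2n},$$
so that $\mathrm{SURE}_n=T_n/n$. Coverage will need no assumption on $f$. For the size of the region we assume
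$$E_f\|\hat f_n-f_n\|_n^2=O(n^{-1/2-a})\qquad\text{for some }a>0. \tag{3.1}$$

Let *epoch* $k$ consist of the $n$ with $k\le\ell_n<k+1$, and put $b_k=\sqrt{2k}+k^{-1/4}$. An *alarm* begins at the first $n$ in the epoch with $\hat Z_n>b_k$, and lasts until the epoch ends. We specify the radius through $\rho_n=(n/2)^{1/2}s_n^2$. During an alarm we use the conservative value
$$\bar\rho_n=(1+k^{-1})(\hat Z_n^++4\sqrt k),$$
and otherwise we use
$$\rho_n=\max\big\{\tfrac12(b_k+\hat Z_n),\ \hat Z_n+k^{1/3},\ 0\big\}+2k^{-1/4}. \tag{3.2}$$
These rules apply from some epoch $k_0$ onward. At the finitely many earlier sample sizes we use $\chi^2$ balls centered at $\mathbf y_n$, with error probabilities adding up to $\alpha/2$.

THEOREM 3.1. *Let the sites be fixed. For a suitable $k_0=k_0(\alpha,K)$, the regions just defined satisfy* (1.1) *over all functions $f$. At every $f$ satisfying* (3.1), *they obey* (1.3), *and $\mathrm{SURE}_n=\|\mathbf y_n-f_n\|_n^2-1+o_p(n^{-1/2})$. Hence they attain the bound of Theorem* 2.1.

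The factor $\frac12$ comes from a symmetry. Write $\hat Z_n\approx v+\zeta$, where $v$ is the standardized risk and $\zeta$ is noise. The bound $\frac12(b_k+\hat Z_n)$ falls below $v$ when $\zeta<-(b_k-v)$. The alarm begins when $\zeta>b_k-v$. Whatever the sequence of risks, these two boundaries are mirror images, and a vanishing increase of $\rho_n$ makes it very likely that the alarm comes first.

This argument needs the risks to be fixed in advance. When the sites respond to the data, we use a different rule, and we take the center to be a *linear forecast*. By this we mean that the $i$th coordinate $\hat y_i$ of $\hat f_n$ does not depend on $n$, and is a linear combination of $y_1,\dots,y_{i-1}$ with weights determined by $x_1,\dots,x_i$. We keep the norm bound $K$.

THEOREM 3.2. *Let $0<\gamma\le1$, and fix a linear forecast. There is one procedure that satisfies* (1.1) *over all Borel functions under every $\gamma$-design, and for which*
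$$s_n^2=(c(\gamma)+o_p(1))(\ell_n/n)^{1/2}$$
*whenever the function and the design satisfy* (3.1).

Both theorems are proved in the Appendix.

REMARK 3.1. For fixed sites, least squares with piecewise polynomials has $K=1$ and risk $O(n^{-2s/(2s+p)})$ at Hölder smoothness $s$. It therefore satisfies (3.1) when $s>p/2$.

For $p=1$ and any design, the following forecast suffices. If $2^j\le i<2^{j+1}$, divide $[0,1]$ into $\lceil2^{j/3}\rceil$ equal cells. Let $\hat y_i$ average those $y_l$, $2^j\le l<i$, whose sites lie in the cell of $x_i$, with $\hat y_i=0$ if there are none. Hardy's inequality gives $K=2$. The successive errors in a cell are independent standard normal, because each site is chosen before its error is drawn. Hence $EV_n=O(n^{1/3}\log n)$ for every Lipschitz $f$. In particular, (3.1) holds throughout the class of twice continuously differentiable functions considered by Li (1989).

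## APPENDIX

Call an event attached to epoch $k$ *rare* if its probability is bounded, uniformly in $f$ and in the design, by the $k$th term of a convergent series. To obtain (1.1) it suffices to show that noncoverage in epoch $k$ is rare, and then to start at a late enough epoch. All estimates below are for large $k$. We write $\bar\Phi=1-\Phi$ for the normal tail and $\phi$ for the normal density.

LEMMA A.1. *Let $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,I_m)$, and consider an estimate $w+My$ with $\|M\|\le K$. Let $V$ be its squared error, $v=EV$, $T=\|y-w-My\|^2+2\operatorname{tr}M-m$ and $W=\|\varepsilon\|^2-m$. For $m\ge m(K)$, with probability at least $1-m^{-3}$,*
$$|V-v|+|T-v-W|\le m^{-1/8}(v+\sqrt m).$$

PROOF. With $b=w+M\mu-\mu$ we have $v=\|b\|^2+\operatorname{tr}M'M$ and
$$V-v=2b'M\varepsilon+\|M\varepsilon\|^2-\operatorname{tr}M'M,\qquad T-V-W=-2b'\varepsilon-2(\varepsilon'M\varepsilon-\operatorname{tr}M).$$
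These are centered quadratic polynomials in normal variables, with variances at most $4K^2v$ and $8v$. Such a polynomial exceeds $x$ standard deviations in absolute value with probability at most $2e^{-x/C}$, where $C$ is universal. The left side of the lemma is thus at most $C(K)\sqrt v\log m$ with the stated probability. The arithmetic-geometric mean inequality finishes the proof. □

LEMMA A.2. *Let $X_0=0$, and let $X_n$ have independent $N(\theta_n,1)$ increments with $\theta_1\ge\theta_2\ge\dots\ge0$. For constants $a_n\in(0,\infty]$, let $\tau=\inf\{n\ge1:|X_n|\ge a_n\}$. Then*
$$P\{\tau<\infty,\ X_\tau<0\}\le\sup_{n:\,a_n<\infty}e^{-2\theta_na_n}.$$

PROOF. Write the density of $X_n$ on $\{\tau\ge n\}$ as $e^{\theta_nx}r_n(x)$. We claim that $r_n(x)\ge r_n(-x)$ for $x\ge0$. The function $r_1$ is even. Moreover $r_{n+1}=e^{-\theta_{n+1}^2/2}\,\psi*\phi$, where
$$\psi(u)=e^{(\theta_n-\theta_{n+1})u}r_n(u)1\{|u|<a_n\}.$$
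If $r_n$ has the claimed property, so does $\psi$. Then for $x\ge0$,
$$\psi*\phi(x)-\psi*\phi(-x)=\int_0^\infty\{\psi(u)-\psi(-u)\}\{\phi(x-u)-\phi(x+u)\}\,du\ge0.$$
This proves the claim. It follows that $P\{\tau=n,X_n<0\}\le e^{-2\theta_na_n}P\{\tau=n,X_n>0\}$, and we sum over $n$. □

PROOF OF THEOREM 3.1. Put $W_n=\sum_{i\le n}(\varepsilon_i^2-1)$. By Komlós, Major and Tusnády (1976), on an enlarged probability space there is a standard normal random walk $S_n$ such that, for all $n$ and $x>0$,
$$P\{|W_n/\sqrt2-S_n|>C\log n+x\}\le Ce^{-x/C}.$$
This coupling does not involve $f$. Write $\zeta_n=S_n/\sqrt n$, $v_n=EV_n/\sqrt{2n}$, $b=b_k$ and $\eta=k^{-1/4}$. Outside a rare event, every $n$ in epoch $k$ satisfies
$$|V_n/\sqrt{2n}-v_n|\le\Delta_n,\qquad|\hat Z_n-v_n-\zeta_n|\le\Delta_n,\qquad|\zeta_n|\le b-\eta/2, \tag{A.1}$$
where $\Delta_n=2n^{-1/8}(1+v_n)$. The first two bounds follow from Lemma A.1 and the coupling. For the third, cover the epoch by $O(ke^k)$ intervals whose endpoints have ratio $1+1/k$. The maximal inequality bounds the probability of a violation in any one of them by $C\exp(-k-k^{1/4}/2)$.

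Assume (A.1). Then $\bar\rho_n\ge(1+k^{-1})(v_n+1-\Delta_n)\ge v_n+\Delta_n$, so the region covers during an alarm. For the other sample sizes, define
$$X_n=S_n+\eta\sqrt n,\qquad a_n=\sqrt n\,\max\{b-v_n+2\eta,\ k^{1/3}\},$$
with $a_n=\infty$ outside the epoch. Note that $\Delta_n\le\eta/10$ whenever $v_n\le3b$.

If $X_n\ge a_n$, there is an alarm at $n$. Indeed, when $v_n\le3b$ we have $\hat Z_n\ge b+\eta-\Delta_n>b$. When $v_n>3b$, we use $\zeta_n>0$ to get $\hat Z_n\ge v_n-\Delta_n>b$.

Now suppose that the region fails to cover at an $n$ with no alarm. Then $\hat Z_n\le b$, so $v_n\le3b$. Also $v_n+\Delta_n>\rho_n$. The first two terms in (3.2) give
$$\zeta_n<-(b-v_n)-4\eta+3\Delta_n,\qquad\zeta_n<-k^{1/3}-2\eta+2\Delta_n.$$
Hence $X_n\le-a_n$. As there has been no alarm, the first exit of $X$ was through the lower boundary. The increments of $X$ have decreasing means $\theta_n=\eta(\sqrt n-\sqrt{n-1})\ge\eta/(2\sqrt n)$. By Lemma A.2 such an exit has probability at most $\exp(-k^{1/12})$, so it is rare. This proves (1.1).

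Under (3.1), $v_n=O(n^{-a})$. By (A.1) and the Borel–Cantelli lemma, there are almost surely only finitely many alarms, and $\hat Z_n=W_n/\sqrt{2n}+o(1)$. Since $\hat Z_n=O_p(1)$, (3.2) gives $\rho_n=\sqrt{\ell_n/2}+\hat Z_n/2+o_p(1)$, which is (1.3). □

PROOF OF THEOREM 3.2. Fix $\beta\in\{\frac12,\frac13,\dots\}$. We shall use the data to declare certain sample sizes *quiet*, in such a way that the following hold.

(a) Under (3.1), the probability that $n$ is quiet tends to 1.

(b) Outside a rare event, every $n$ in epoch $k$ satisfies $V_n\le\sqrt{2n}\,\bar\rho_n$, and every quiet $n$ in the epoch satisfies $V_n\le(c(\gamma)+C_\gamma\sqrt\beta)\sqrt{nk}$.

Here $C_\gamma$ depends only on $\gamma$. Other constants $C$ may also depend on $\beta$ and $K$.

These two statements imply the theorem. For $\beta=1/h$, put the bounds in (b) into force from an epoch $k_h$ so late that their total error probability is at most $\alpha2^{-h}$, with $k_h\uparrow\infty$. Let $ns_n^2$ be the smallest bound in force at $n$. Before epoch $k_2$, use $\chi^2$ balls as in Theorem 3.1.

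*Preliminary bounds.* Put $d_i=f(x_i)-\hat y_i$ and $R_i=(y_i-\hat y_i)^2-1$. Then $d_i$ is determined by $\mathbf y_{i-1}$, $V_n=\sum_{i\le n}d_i^2$ and $T_n=\sum_{i\le n}R_i$. For $\theta\ge0$,
$$E(e^{-\theta R_i}\mid\mathbf y_{i-1})=\frac{e^\theta}{\sqrt{1+2\theta}}\exp\Big\{-\frac{\theta d_i^2}{1+2\theta}\Big\}\le\exp\Big\{\theta^2-\frac{\theta d_i^2}{1+2\theta}\Big\}.$$
Let $\tau$ be a stopping time and let $\theta_i\ge0$ be constants. By the maximal inequality for nonnegative supermartingales, with conditional probability at least $1-e^{-x}$ given the data up to $\tau$,
$$\sum_{\tau<i\le n}\Big\{\frac{\theta_id_i^2}{1+2\theta_i}-\theta_iR_i-\theta_i^2\Big\}\le x\qquad\text{for all }n\ge\tau. \tag{A.2}$$
Take $\theta_i=\sqrt{k/(2m)}$, where $m\ge2k^3$, and $x=bk$. With conditional probability at least $1-e^{-bk}$ we get
$$V_n-V_\tau\le(1+k^{-1})\big\{(T_n-T_\tau)^++(b+\tfrac12)\sqrt{2km}\big\},\qquad\tau\le n\le\tau+m. \tag{A.3}$$

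If $\gamma\ge1/2$, put $q=1+\beta$. Otherwise choose an integer $Q$ with $q=\gamma^{-1/Q}\le1+\beta$. In epoch $k$ we use only the indices $j$ with $e^{k-1}\le\log q^j\le e^{k+2}$. There are at most $Ce^k$ of them. Outside a rare event, therefore, (A.3) holds with $b=2$ for all the pairs
$$(\tau,m)=(0,q^j)\qquad\text{and}\qquad(\tau,m)=(\lfloor q^j\rfloor,\beta q^j+1). \tag{A.4}$$
The first family gives $V_n\le\sqrt{2n}\,\bar\rho_n$, since $\frac52\sqrt q<4$.

In both cases below, a quiet $n$ must satisfy
$$\max_{l\le n}|T_l|\le k^{1/4}\sqrt n. \tag{A.5}$$
The martingale $T_n-V_n$ has increments with conditional variances $2+4d_i^2$. Under (3.1), Kolmogorov's inequality shows that (A.5) holds with probability tending to 1.

*The case $\gamma\ge1/2$.* Call $n$ quiet if (A.5) holds and
$$\sum_{i\le n}i^{-1/2}R_i\le ke^{k/2}.$$
Under (3.1), $E\sum_ii^{-1/2}d_i^2<\infty$, so the left side is $O_p(\sqrt{\log n})=O_p(e^{k/2})$. This proves (a).

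Apply (A.2) with $\tau=0$, $\theta_i=e^{-k/2}i^{-1/2}$ and $x=k$. Outside a rare event, every quiet $n$ in the epoch satisfies
$$\sum_{i\le n}i^{-1/2}d_i^2\le5ke^{k/2}. \tag{A.6}$$

Define the nondecreasing stopping times $\tau_j=\inf\{l\ge0:V_{l+1}>q^{j/2}\}$. Call $j$ *active* if $\tau_j+1\le q^j$. Whether $j$ is among the first $\lceil k^2e^{k/2}\rceil$ active indices is determined at time $\tau_j$. For these indices apply (A.3) with $\tau=\tau_j$, $m=q^j$ and $b=\frac12+\beta$. The probability of any failure is $O(k^2e^{-\beta k})$, so failure is rare.

Let $n$ be quiet, with $q^{j-1}<n\le q^j$. If $V_n\le q^{j/2}$, there is nothing to prove. Otherwise $j$ is active and $\tau_j<n$. By (A.6), the number of active indices $j'\le j$ is at most
$$\sum_{j'}q^{-j'/2}\sum_{i\le\min(n,q^{j'})}d_i^2\le C\sum_{i\le n}i^{-1/2}d_i^2\le k^2e^{k/2}.$$
So (A.3) is available for $j$. Together with $V_{\tau_j}\le q^{j/2}$ and (A.5), it gives
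$$V_n\le\{(1+\beta)^{3/2}+o(1)\}\sqrt{2nk}.$$
This proves (b).

*The case $\gamma<1/2$.* Let $I_j$ be the set of integers in $(q^{j-Q},q^j]$, and let $\mathcal G_j$ be generated by the responses preceding $I_j$. Within a residue class modulo $Q$, these blocks are consecutive and disjoint. In a $\gamma$-design, all sites in $I_j$ are $\mathcal G_j$-measurable. Put
$$Y_j=(2|I_j|)^{-1/2}\sum_{i\in I_j}R_i,\qquad v_j=(2|I_j|)^{-1/2}E\Big(\sum_{i\in I_j}d_i^2\,\Big|\,\mathcal G_j\Big).$$
Lemma A.1 applies to $I_j$ conditionally on $\mathcal G_j$, and $|I_j|$ is doubly exponential in $k$. Outside a rare event, therefore, all $j$ satisfy
$$\sum_{i\in I_j}d_i^2\le(2|I_j|)^{1/2}\{v_j+e^{-k}(1+v_j)\}. \tag{A.7}$$
The same lemma and the Berry–Esseen theorem give
$$|P(Y_j>x\mid\mathcal G_j)-\bar\Phi(x-v_j)|\le e^{-k^2},\qquad|x|\le k. \tag{A.8}$$
Indeed, if $v_j\le10k$, the standardized error in the lemma is doubly exponentially small. If $v_j>10k$, both probabilities lie within $e^{-k^2}$ of 1.

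Let $u_*=\sqrt{k/2}$, and let $\sum'$ denote summation over the indices $j'\le j$ with $j'\equiv j\pmod Q$. If $q^j\le n<q^{j+1}$, call $n$ quiet when (A.5) holds and
$$\sum\nolimits'\big(1\{Y_{j'}>2u\}-\bar\Phi(2u)\big)\le ke^{k/2-u^2}\qquad\text{for }u=\beta u_*,2\beta u_*,\dots,u_*. \tag{A.9}$$
Write $p_{j'}=P(Y_{j'}>2u\mid\mathcal G_{j'})$. Under (3.1), $E\sum'v_{j'}\to0$, so (A.8) gives $E\sum'|p_{j'}-\bar\Phi(2u)|\to0$. The martingale $\sum'(1\{Y_{j'}>2u\}-p_{j'})$ then has variance $O(e^{k-2u^2})$. Chebyshev's inequality proves (a).

To prove (b), we first bound the number $N_j(u)=\sum'1\{v_{j'}\ge u\}$. An indicator $X$ with conditional mean $p$ has conditional Laplace transform at most $\exp\{-(\theta-\theta^2/2)p\}$ at $\theta\ge0$. Take $\theta=e^{u^2-k/2}\le1$. By the maximal inequality, outside a rare event,
$$(1-\theta/2)\sum\nolimits'p_{j'}\le\sum\nolimits'1\{Y_{j'}>2u\}+k/\theta$$
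for all $j$ and all $u$ in (A.9). Note that $\theta\sum'\bar\Phi(2u)\le C/\theta$. At a quiet sample size, (A.8) and (A.9) therefore give
$$\tfrac12N_j(u)\{\bar\Phi(u)-\bar\Phi(2u)\}\le3k/\theta,$$
and hence
$$N_j(u)\le k^2e^{(k-u^2)/2}. \tag{A.10}$$

Next we exclude runs of blocks in which large risks go unnoticed. Fix $r$ with $\gamma^r\le\beta$. Consider $s<r$ and $w_0,\dots,w_s\in\{0,\beta,2\beta,\dots,2\}$ such that
$$w_s>0,\qquad\sum_{i\le s}w_i^2+\min(w_s,1)^2\ge2+2\beta. \tag{A.11}$$
Say that this pattern *occurs* at $j$ if

- $v_{j-iQ}\ge w_iu_*$ and $Y_{j-iQ}\le k^{1/3}$ for $i=0,\dots,s$, and
- (A.10) holds at the starting index $j-sQ$, with $u=\min(w_s,1)u_*$.

In each residue class, at most $k^2e^{(k-u^2)/2}$ indices $j'$ satisfy both $v_{j'}\ge u$ and (A.10). Whether $j'$ does so is $\mathcal G_{j'}$-measurable. Conditioning successively on the blocks of a run and using (A.8), we find that the pattern occurs somewhere with probability at most
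$$Qk^2e^{(k-u^2)/2}\prod_{i\le s}\big\{\Phi(k^{1/3}-w_iu_*)+e^{-k^2}\big\}\le e^{-\beta k/2+o(k)}.$$
The number of patterns does not depend on $k$, so it is rare that any occurs.

Now let $n$ be quiet, with $q^j\le n<q^{j+1}$, and exclude all the rare events above. For $s<r$, let $w_s$ be the largest element of $\{0,\beta,\dots,2\}$ with $w_su_*\le v_{j-sQ}$. Put $w_s=0$ for $s\ge r$. By (A.5), $Y_{j-sQ}\le k^{1/3}$ for $s<r$. Also (A.10) holds at $j$, and so at each $j-sQ$. Thus (A.11) fails for every $s$. In particular $w_s^2\le1+2\beta<4$, so that $v_{j-sQ}\le(w_s+\beta)u_*$ for $s<r$. It also follows that
$$\sum_{i<s}w_i^2+2w_s^2\le2+4\beta,\qquad s\ge0.$$
When $w_s=0$, this is inherited from the last preceding nonzero term, if there is one.

Multiply the $s$th inequality by $x^s$, where $x=\sqrt{2\gamma}<1$, and sum. We obtain
$$\sum_sx^sw_s^2\le\frac{1+2\beta}{1-x/2}.$$
Since $\gamma/x=x/2=\sqrt{\gamma/2}$, the Cauchy–Schwarz inequality gives
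$$\sum_s\gamma^{s/2}w_s\le\frac{\sqrt{1+2\beta}}{1-\sqrt{\gamma/2}}.$$
By (A.7), the blocks $I_j,I_{j-Q},\dots,I_{j-(r-1)Q}$ contribute to $V_n$ at most
$$(1+o(1))\sqrt{(1-\gamma)nk}\,\sum_{s<r}\gamma^{s/2}(w_s+\beta)\le(c(\gamma)+C_\gamma\beta)\sqrt{nk}.$$
The remaining indices form the intervals $(0,q^{j-rQ}]$ and $(q^j,n]$, each of length at most $\beta n$. By (A.3), (A.4) and (A.5), they contribute at most $8\sqrt{\beta nk}$. This proves (b), and with it the theorem. □
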